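# When Open Access Is the Optimal Way to Share Intermittent Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of intermittently available spectrum usually compare licensing with open access. We optimize over all voluntary mechanisms that observe only messages and shared-band traffic, pay nothing to the Service Providers (SPs), and never penalize an SP for sending less. These include licenses, auctions, quotas, fees and priority scheduling. Each SP privately knows how much proprietary bandwidth it can fall back on. When these sizes are independent and spread over many orders of magnitude, as under Zipf's law, almost all of the band's rent is either collected as fees or lost to congestion. For linear demand and latency and many SPs, we find a mechanism that is exactly optimal against the worst size distribution. It is always a single commons, possibly with an admission lottery or a usage fee. Plain open access is optimal precisely when the bandwidth reaches an explicit threshold, which is finite unless fee revenue receives full weight in welfare. Finally, with linear demand, any convex latency, and any number of SPs that know one another's sizes, every pure equilibrium under fair queueing attains half of first-best welfare. For price-taking SPs this guarantee survives private information, and no fee-free mechanism in the class improves on it.

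## 1 Introduction

Regulators now admit commercial users to government bands on the condition that they leave when the incumbent returns. The Citizens Broadband Radio Service is the leading example, and it offers both exclusive licenses and open access. The standard objection to open access is that nobody pays for the congestion they cause. The band is overused and its scarcity rent is lost.

Berry, Honig, Nguyen, Subramanian and Vohra [1] studied this choice in a Cournot model in which shared-band traffic moves to proprietary spectrum during outages. With many symmetric SPs, they found that licensing gives higher social welfare and open access gives higher consumer surplus. They also gave an example in which the SPs prefer open access to an auction, and they left the design of pricing mechanisms open. Behind these comparisons is a larger question. A band manager can ask the SPs what they need, run auctions, set quotas, charge fees, hold lotteries and schedule traffic. What is the best it can do?

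We answer this for a manager that cannot verify the SPs' sizes, meaning the effective capacities of their own networks. Size matters because of intermittency. An SP can use only as much of the band as it can back up during an outage, so efficient licenses must be matched to size. We take sizes to be independent and privately known. The manager sees only messages and shared-band traffic, makes no payments to SPs, and cannot force them to take part or to send traffic.

Our first result is that the loss of rent is not peculiar to open access. Suppose that sizes are spread over many orders of magnitude. Then, under every mechanism, the SPs keep almost none of the band's rent. This holds for any number of SPs, any nonincreasing demand and any convex latency. Without fees, the rent is lost to congestion just as in a commons. Licenses handed out for free leave the band almost empty, whatever the procedure for awarding them.

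Our main result solves the design problem in the linear model of [1] with many SPs. Against the worst size distribution, no mechanism does better than a single commons. Among mechanisms without fees, plain open access is optimal if and only if

$$W\ \ge\ \frac{B(B+2)}{2B+4(1-\alpha)},$$

where $W$ is the shared bandwidth, $B$ the total proprietary bandwidth and $\alpha<1$ the availability. A narrower band should be opened to a random subset of the SPs. Allowing auctions and fees changes nothing unless a dollar of fee revenue is worth more than half a dollar of surplus. When fees do help, one uniform usage fee is optimal. So the welfare ranking in [1] is reversed in the worst case: free licensing adds nothing, and a commons is the best mechanism in the class.

We then ask how much is lost by keeping access free. With linear demand and any convex latency, fair queueing among SPs attains half of first-best welfare in every pure equilibrium of the complete-information game. The manager needs no knowledge of demand, sizes or availability. For price-taking SPs the outcome can be reached in dominant strategies, and one half is the best guarantee of any fee-free mechanism.

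### 1.1 Related work

The market model is that of [1], which builds on Cournot competition with congestion [15]. Related papers treat price competition with unlicensed spectrum [14], pooling of intermittent bands [11] and partially overlapping coverage [12]. They evaluate particular access rules, whereas we optimize over mechanisms.

Rent dissipation under open access goes back to Gordon [5]. Weitzman [18] showed that the users of a resource may prefer free access to efficient private ownership. Cole, Dodis and Roughgarden [3] studied how little unrefunded tolls can help in selfish routing.

The closest ideas come from the theory of money burning [4, 6, 7]. In particular, Hartline and Roughgarden [6] treat degraded service as a payment, and show that the optimal mix of costly screening and lotteries depends on the tail of the type distribution. Our first proof uses Myerson's envelope and integration argument [13], and our worst-case distribution is the equal-revenue distribution familiar from auction theory. What is new is the consequence for a congestible input with constant returns: the equilibrium condition of open access becomes a constraint on every mechanism.

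Fair queueing is the serial cost sharing rule of Moulin and Shenker [10, 17]. With quadratic cost and arbitrary concave utilities, its efficiency guarantee decays like $1/\log N$ [9]. Recent work shows that it does no better for any convex marginal cost [19]. We obtain a constant, despite market power, because the SPs sell the same service and share a latency function.

Section 2 describes the model and Section 3 proves rent dissipation. Section 4 finds the optimal mechanism, Section 5 treats fair queueing, and Section 6 extends the optimality of commons to general latencies. Section 7 concludes. Proofs are in the appendix.

## 2 The Model

There are $N$ SPs, and SP $i$ has proprietary bandwidth $B_i>0$. A shared band of width $W>0$ is available with probability $\alpha\in(0,1)$.

Traffic $x$ on bandwidth $b$ has latency $\ell(x/b)$. The function $\ell$ is convex, strictly increasing and continuously differentiable on $[0,\infty)$, with $\ell(0)=0$. The total and marginal latency costs are

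$$c(x,b)=x\,\ell(x/b),\qquad \partial_xc(x,b)=g(x/b),\qquad g(u)=\ell(u)+u\ell'(u).$$

The function $c$ is jointly convex and homogeneous of degree one, hence subadditive. The function $g$ is strictly increasing, $g(0)=0$, and $g\ge2\ell$.

SP $i$ serves $x_i\ge0$ customers on its own band and $w_i\ge0$ on the shared band. During an outage all $y_i=x_i+w_i$ of them use its own band. Write $Y=\sum_iy_i$ and $w=\sum_iw_i$. The delivered price is $p=P(Y)$, where $P$ is continuous, nonincreasing and nonnegative, with $P(0)=1$.

Customers pay the delivered price less their expected latency. If SP $i$'s shared-band traffic has latency $L_i$ and the SP pays a fee $t_i$, its net revenue is

$$R_i=py_i-K_i-\alpha L_iw_i-t_i,\qquad K_i=(1-\alpha)c(y_i,B_i)+\alpha c(x_i,B_i). \tag{1}$$

Put $K=\sum_iK_i$, $D=\sum_iL_iw_i$ and $t=\sum_it_i$. The *linear model* has $\ell(u)=u$ and $P(y)=(1-y)^+$. It is the model of [1], with the delivered price equal to zero once all customers are served.

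### 2.1 Private Sizes

Let $B_i=\xi_i/N$, where the $\xi_i$ are independent with a common distribution $F$. The distribution has mean $B$, standard deviation $\sigma_F$ and compact support in $(0,\infty)$. Only SP $i$ observes $B_i$. The total $\hat B=\sum_iB_i$ has mean $B$.

Call $F$ *regular* if it has a density $f$ such that $\xi^2f(\xi)$ is bounded and unimodal. For regular $F$ define

$$\eta(F)=\frac1B\sup_\xi\ \xi^2f(\xi).$$

SPs whose sizes lie within a factor $e$ of one another hold at most a fraction $\eta(F)$ of the expected bandwidth. Small $\eta$ therefore means that no single scale dominates.

The main example is Zipf's law, $f(\xi)\propto\xi^{-2}$ on an interval $[\xi_0,\Gamma\xi_0]$, for which $\eta=1/\ln\Gamma$. This law is a standard description of firm sizes [2].

### 2.2 Sharing Mechanisms

A mechanism has two phases. In the first, the manager and the SPs exchange messages over finitely many rounds, possibly with lotteries. Each SP observes part of the history, including a quota $k_i\in[0,\infty]$.

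In the second phase the SPs simultaneously choose $x_i\ge0$ and $w_i\in[0,k_i]$. They may attach a message, such as the proportions in which to split $w_i$ among sub-bands. The latency $L_i\ge0$ and fee $t_i\ge0$ are measurable functions of the messages, the lotteries and $(w_1,\dots,w_N)$. We require:

- **(M1)** $D\ge c(w,W)$. Total latency cannot be less than under even loading of the band.
- **(M2)** $L_i$ and $t_i$ are nondecreasing in $w_i$.
- **(M3)** Each SP can opt out, sending no shared traffic and paying no fee.

Condition (M2) is natural because an SP that was penalized for sending less could pad its traffic. Licensing, open access, the mixtures in [1], and auctions of any of these rights all qualify. A mechanism is *free* if all fees are zero.

Unless stated otherwise, an equilibrium is a Bayes–Nash equilibrium, possibly mixed. Our upper bounds allow the mechanism to depend on $N$, $F$, $P$ and all other parameters.

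### 2.3 Welfare Measures

Let $U(Y)=\int_0^YP(y)\,dy$. Consumer surplus is $U(Y)-pY$. Social welfare adds the SPs' net revenue and gives weight $\rho\in[0,1]$ to fees:

$$SW_\rho=U(Y)-K-\alpha D-(1-\rho)t. \tag{2}$$

For free mechanisms we write $SW$. The *first best* is the maximum of $U(Y)-K-\alpha c(w,W)$ over all traffic assignments.

A family of mechanisms, one for each $N$, *guarantees* $V$ if two things hold for every $F$ with mean $B$. Equilibria exist, and $\liminf_N E[SW_\rho]\ge V$ along every sequence of equilibria.

## 3 Rent Dissipation

Let $m_i=g(x_i/B_i)$. This is SP $i$'s marginal cost on its own band when the shared band is available. Valued at that margin, access to the shared band gives it the rent $\alpha w_i(m_i-L_i)$. Let

$$Q_i=-B_i\,\frac{\partial K_i}{\partial B_i}$$

be the value of its proprietary bandwidth at its own shadow price. Finally, define

$$\kappa=\max_{u\ge0}\{u-(1-\alpha)u\ell(u)\},\qquad \varepsilon(F)=\kappa B\,\eta(F).$$

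The constant $\kappa$ is finite because $\alpha<1$. For linear latency it is $1/(4(1-\alpha))$.

**Theorem 3.1.** *For any $N$, $P$ and $\ell$, and any regular $F$, every equilibrium of every mechanism satisfies*

$$E\sum_iR_i\ \le\ E\sum_iQ_i+\varepsilon(F) \tag{3}$$

*and*

$$0\ \le\ \alpha\,E\sum_iw_i(m_i-L_i)\ \le\ E[t]+\varepsilon(F). \tag{4}$$

To see why, suppose that SPs of some size keep a rent. A slightly smaller SP can imitate them and earn more per unit of its own bandwidth. Revenue per unit must therefore rise as size falls. But outages cap revenue per unit at $\kappa$, so the rent cannot be substantial at many scales at once.

For linear latency, $m_i=2x_i/B_i$. When $\varepsilon$ is small and there are no fees, (4) says that the traffic-weighted latency in the shared band is about twice that in the proprietary bands. This factor of two was found in [1] for open access with many SPs. Here it holds for every free mechanism.

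Call a free mechanism a *free licensing procedure* if its first phase determines exclusive bandwidths $W_i$ with $\sum_iW_i\le W$, and $L_i=\ell(w_i/W_i)$. An SP with $W_i=0$ has quota zero.

**Corollary 3.2.** *For regular $F$, every equilibrium of a free licensing procedure has $\alpha E[c(w,W)]\le\varepsilon(F)$. In the linear model,*

$$E[SW]\le\frac{B}{2(B+2)}+\sqrt{\alpha W\varepsilon(F)}.$$

The first term is the welfare of a large market with no shared band at all. A licensee manages its own congestion, so it keeps a rent on any traffic it carries. By Theorem 3.1 it can then carry very little.

## 4 Many Service Providers

We now consider the linear model. The *commons* $(\theta,\tau)$ admits each SP independently with probability $\theta\in(0,1]$. Admitted SPs share the entire band at latency $w/W$. They pay $\tau$ per unit of traffic carried, so $t_i=\alpha\tau w_i$. Plain open access is the commons $(1,0)$.

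For $0\le\tau<2/(B+2)$, the appendix shows that the load in the band converges, as $N\to\infty$, to

$$L(\theta,\tau)=\frac{2-(B+2)\tau}{B+2+2\alpha W+2(B+2)(1-\alpha)W/(\theta B)}. \tag{5}$$

This depends on $F$ only through its mean. Define

$$W_0=\frac{B(B+2)}{2B+4(1-\alpha)},$$

and choose $(\theta^*,\tau^*)$ according to the following three cases, which cover all parameters.

- **(i) Open access.** If $W\ge W_0$ and $\rho\le W/(W+W_0)$, take $(\theta^*,\tau^*)=(1,0)$.
- **(ii) Admission lottery.** If $W<W_0$ and $\rho\le1/2$, take $\tau^*=0$ and let $\theta^*$ solve $L(\theta,0)=1/(B+2)$.
- **(iii) Usage fee.** If $\rho>\max\{1/2,\,W/(W+W_0)\}$, take $\theta^*=1$ and let $\tau^*$ solve $(2\rho-1)\tau=L(1,\tau)-2(1-\rho)/(B+2)$.

With $L^*=L(\theta^*,\tau^*)$, put

$$V^*=\frac{B}{2(B+2)}+\alpha WL^*\left(\frac1{B+2}-\frac{L^*}2+\Big(\rho-\frac12\Big)\tau^*\right). \tag{6}$$

**Theorem 4.1.** *Consider the linear model.*

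*(a) The commons $(\theta^*,\tau^*)$ guarantees $V^*$.*

*(b) For every $N$ and every regular $F$, every equilibrium of every mechanism satisfies*

$$E[SW_\rho]\ \le\ V^*+\frac{B\,\eta(F)}{8(1-\alpha)}+\frac{\sigma_F}{4\sqrt N}.$$

*(c) Hence $V^*$ is the largest value that can be guaranteed, even if the manager knows $F$ and selects the equilibrium. Plain open access guarantees $V^*$ if and only if case (i) holds.*

Four consequences are worth noting.

1. No part of the band needs to be licensed, for any $\rho$. The optimal mechanism asks for no reports.
2. For every $\rho<1$, plain open access is optimal once $W\ge W_0\max\{1,\rho/(1-\rho)\}$. With $\rho=0$, part (b) says that, up to its error terms, no auction gives SPs and consumers more in total than a free commons.
3. In case (ii) the band adds exactly $\alpha W/(2(B+2)^2)$ to welfare. This slope is half that of the first best at $W=0$. Under plain open access the slope at $W=0$ is zero, as observed in [1].
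4. Intermittency is essential. If $\alpha=1$, a license needs no backup, and equal licenses are efficient in a large market whatever the sizes. The worst-case ranking is reversed for every $\alpha<1$.

## 5 Fair Queueing

The commons of Section 4 is tuned to the market. We next consider a free rule that needs no tuning and applies to any number of SPs.

In this section the manager can schedule by priority. Specifically, the highest-priority $\zeta$ units of traffic incur total latency cost $c(\zeta,W)$, whatever traffic lies behind them. *Fair queueing* gives the first $r$ units of each SP's traffic priority over all later units, for every $r$. An SP that sends $a$ incurs the latency cost

$$D_i(a)=\int_0^aM_i(r)\,dr,\qquad M_i(r)=g\!\left(\frac{r+\sum_{j\ne i}\min(w_j,r)}{W}\right). \tag{7}$$

Thus $L_i=D_i(w_i)/w_i$, and (M1) holds with equality.

**Theorem 5.1.** *Let $P(y)=(1-sy)^+$ with $s\ge0$, and let $\ell$, $N$, $W$, $\alpha$ and $B_1,\dots,B_N$ be arbitrary. Suppose, as in [1], that the SPs know one another's sizes. Under fair queueing a pure Nash equilibrium exists, and every pure Nash equilibrium attains at least half of the first best.*

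When $s=0$ the SPs are price takers, and we can determine the best possible guarantee under private information.

**Theorem 5.2.** *Let $P\equiv1$ and let sizes be private.*

*(a) For every $\ell$, there is a free mechanism with a dominant-strategy equilibrium that attains half of the first best at every size profile.*

*(b) For linear latency and every $\gamma>1/2$, there are $N$, $F$, $W$ and $\alpha$ for which every equilibrium of every free mechanism attains less than $\gamma$ times the expected first best.*

## 6 Extension to General Latency

For price-taking SPs, the optimality of commons does not depend on linear latency. Call a mechanism a *sub-band mechanism* if it only divides the band, so that each unit of traffic experiences $\ell$ of the load in its sub-band. This is the technology assumed in [1].

Let $S(\omega)$ be the limiting welfare per unit of proprietary bandwidth under plain open access, when $W/B=\omega$ and $P\equiv1$. A formula is given in Section 8.6. Let $\hat S$ be the least concave majorant of $S$ on $[0,\infty)$.

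**Theorem 6.1.** *Let $P\equiv1$ and let $\ell$ be arbitrary. For every $N$ and regular $F$, every equilibrium of every free sub-band mechanism satisfies*

$$E[SW]\le B\,\hat S(W/B)+\varepsilon(F).$$

*Conversely, any value below $B\hat S(W/B)$ is guaranteed by assigning the SPs by lottery to at most two open access sub-bands, one of which may have zero width.*

Within this class, the best worst-case value of the band is therefore the concave envelope of its open access value.

## 7 Conclusions

When SPs must back up their own traffic and their sizes are private and widely dispersed, no mechanism in our class leaves them much of the rent of an intermittent band. In the linear model with many SPs, a commons is then optimal in the worst case. Exclusivity alone does not secure the welfare advantage of licensing.

The optimality results are limits: first the number of SPs grows, and then the dispersion. Under Zipf's law the error bound falls only logarithmically in the range of sizes. The results therefore do not identify the best policy for a few national carriers with known holdings. They also exclude rebates and paid resale, and they assume that the manager cannot condition access on sizes or subscriber counts. The exact optimum for a given moderately dispersed distribution remains open, as does the case of general latency with downward-sloping demand.

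## 8 Appendix

Let $\bar u$ solve $(1-\alpha)\ell(\bar u)=1$. If $y_i>\bar uB_i$, then replacing $(x_i,w_i)$ by $(0,0)$ strictly raises $R_i$, by (1) and (M2). So $y_i\le\bar uB_i$ almost surely in every equilibrium. By (M3), equilibrium expected revenues are nonnegative, so $E[D]$ and $E[t]$ are finite.

### 8.1 Proof of Theorem 3.1 and Corollary 3.2

**The envelope bound.** Fix an equilibrium and an SP $i$, and let $[b_-,b_+]\subset(0,\infty)$ contain the support of $B_i$. A *plan* specifies the SP's behavior in both phases without reference to its size, subject to $y_i\le\bar ub_+$.

Sizes are independent, so the distribution of play under a given plan does not depend on $B_i$. Size enters the plan's expected revenue only through $K_i$. The derivative of $K_i$ with respect to size is bounded uniformly over plans and over $[b_-,b_+]$.

Let $\Phi(b)$ be the supremum of expected revenue over plans at size $b$. Then $\Phi$ is Lipschitz. Opting out gives $\Phi\ge0$, and $R_i\le y_i-(1-\alpha)c(y_i,b)$ gives $\Phi(b)\le\kappa b$.

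For almost every realized size $b$, the function $\Phi$ is differentiable at $b$ and the equilibrium plan attains $\Phi(b)$. As a function of size, that plan's revenue lies below $\Phi$ and touches it at $b$. The two derivatives therefore agree:

$$b\,\Phi'(b)=E[Q_i\mid B_i=b].$$

Write $\Phi(b)=b\,\phi(Nb)$, so that $0\le\phi\le\kappa$. Then

$$E[R_i-Q_i]=-\frac1N\int\phi'(\xi)\,\xi^2f(\xi)\,d\xi=-\frac1N\int_0^{B\eta(F)}\left(\int_{I_r}\phi'(\xi)\,d\xi\right)dr,$$

where $I_r=\{\xi:\xi^2f(\xi)>r\}$. By regularity each $I_r$ is an interval, so the inner integral is at least $-\kappa$. Hence $E[R_i-Q_i]\le\varepsilon(F)/N$. Summing over $i$ proves (3).

**Two optimality conditions.** Let $\bar p_i$ and $\bar L_i$ be the expectations of $p$ and $L_i$ given SP $i$'s size, its information and its own second-phase action. We claim that, almost surely,

$$(1-\alpha)g(y_i/B_i)+\alpha m_i\le\bar p_i, \tag{8}$$

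$$w_i>0\ \Longrightarrow\ \bar L_i\le m_i. \tag{9}$$

The deviations used below leave the other SPs' actions unchanged, because the second phase is simultaneous. Since $P$ is nonincreasing, reducing $y_i$ by $\delta$ lowers $py_i$ by at most $\delta p$. There are three cases for (8).

- If $x_i>0$, reducing $x_i$ by $\delta$ saves $\delta$ times the left side of (8), up to $o(\delta)$.
- If $x_i=0<w_i$, then $m_i=0$, and by (M2) reducing $w_i$ saves at least that much.
- If $y_i=0$, the left side of (8) is zero.

For (9), move $\delta$ units from $w_i$ to $x_i$. This costs $\alpha\delta m_i+o(\delta)$, and by (M2) it saves at least $\alpha\delta\bar L_i$.

If either condition failed with positive probability, some fixed $\delta>0$ would give a profitable deviation on an event of positive probability known to the SP. This proves the claim.

**The rent bound.** Since $-b\,\partial_bc(x,b)=xg(x/b)-c(x,b)$,

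$$R_i-Q_i+t_i=y_i\big[p-(1-\alpha)g(y_i/B_i)-\alpha m_i\big]+\alpha w_i(m_i-L_i).$$

By (8) and (9), both terms on the right have nonnegative expectation. Summing over $i$ and using (3) gives (4). ∎

**Linear latency.** We record some facts for later use. Let $z_i=y_i-\alpha w_i$ and $Z=\sum_iz_i$, so that $Y=Z+\alpha w$. When $\ell(u)=u$,

$$Q_i=K_i=\frac{z_i^2+\alpha(1-\alpha)w_i^2}{B_i},$$

and (8) reads $z_i\le B_i\bar p_i/2$. With Cauchy–Schwarz and (M1), this gives

$$E[K]\ge\frac{(EZ)^2+\alpha(1-\alpha)(Ew)^2}{B},\qquad E[D]\ge\frac{(Ew)^2}{W},\qquad EZ\le\tfrac12E[\hat Bp]. \tag{10}$$

**Proof of Corollary 3.2.** Convexity gives $\ell(\beta u)\le\beta\ell(u)$ for $\beta\in[0,1]$. A licensee that moves $\delta$ units from $w_i$ to $x_i$ therefore saves at least $\alpha(2\delta-\delta^2/w_i)L_i$ in the shared band. So (9) improves to $2\bar L_i\le m_i$. Then (M1) and (4) give

$$\alpha E[c(w,W)]\le\alpha E[D]\le\varepsilon(F).$$

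In the linear model this implies $\alpha Ew\le\sqrt{\alpha W\varepsilon(F)}$. Since $U(Y)\le U(Z)+\alpha w$, concavity of $U$ and (10) give

$$E[SW]\le U(EZ)-\frac{(EZ)^2}{B}+\alpha Ew.$$

The first two terms sum to at most $B/(2(B+2))$. ∎

### 8.2 Commons with Many Providers

Suppose each SP is assigned independently to one of finitely many pools and learns only its own assignment. Pool $k$ has probability $\theta_k$ and an open access sub-band of width $W_k\ge0$. The usage fee is $\tau$. Define

$$\pi(x,a;p,L)=p(x+a)-(1-\alpha)c(x+a,1)-\alpha c(x,1)-\alpha(L+\tau)a.$$

This function is strictly concave in $(x,a)$. For $p\le1$ and $L\ge0$ it has a unique maximizer over $x,a\ge0$, and that maximizer has $x+a\le\bar u$. In a pool of zero width we impose $a=0$.

**Lemma 8.1.** *For every $F$ and $N$ an equilibrium exists. Fix $F$ and let $N\to\infty$. Every sequence of equilibria has a subsequence along which the price and the pool latencies converge in probability to constants $p$ and $L_k$. For SPs in pool $k$, the pair $(x_i,w_i)/B_i$ converges uniformly to the maximizer $(x^k,a^k)$ of $\pi(\cdot\,;p,L_k)$. Moreover,*

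$$p=P\Big(B\sum_k\theta_k(x^k+a^k)\Big),\qquad L_k=\ell(\theta_kBa^k/W_k)\quad\text{if }W_k>0,$$

*and expected welfare converges to the welfare of this limiting assignment.*

**Proof.** A game with independent types, compact metric type and action spaces, and continuous payoffs has a mixed equilibrium [8]. Apply this with types consisting of size and pool, and with actions satisfying $y_i\le\bar ub_+$. Treat $w_i$ as zero in a pool of zero width. The omitted actions are dominated, so this gives an equilibrium.

In any equilibrium the SPs' pool assignments and actions are independent across SPs, and actions are $O(1/N)$. Total traffic and the traffic in each pool are therefore bounded and have variance $O(1/N)$. Pass to a subsequence along which their means converge.

By continuity of $P$ and $\ell$, an SP in pool $k$ that chooses $B_i(x,a)$ with $x+a\le\bar u$ has expected revenue $B_i\,[\pi(x,a;p,L_k)+o(1)]$. The error is uniform over SPs, sizes and actions. Since the maximizer is unique, best responses converge to it uniformly. The remaining statements follow from the law of large numbers and bounded convergence. ∎

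### 8.3 Proof of Theorem 4.1

**Part (a).** In the linear model, with $z=x+(1-\alpha)a$,

$$\pi=pz-z^2+\alpha(p-L-\tau)a-\alpha(1-\alpha)a^2.$$

In the limit every SP chooses $z=p/2$, and an admitted SP chooses $a=(p-L-\tau)^+/(2(1-\alpha))$. These choices give $x\ge0$. By Lemma 8.1, every limit point satisfies

$$p=\Big(1-\frac{pB}2-\alpha WL\Big)^+,\qquad WL=\frac{\theta B\,(p-L-\tau)^+}{2(1-\alpha)}.$$

For $\tau<2/(B+2)$, neither $p=0$ nor $L=0$ is possible. The equations are then linear, and their unique solution gives (5). In the limit,

$$Z=\frac{pB}2,\qquad w=WL,\qquad p=L+\tau+\frac{2(1-\alpha)w}{\theta B},\qquad Y=\frac{B+2\alpha w}{B+2}<1. \tag{11}$$

Also $K=Z^2/B+\alpha(1-\alpha)w^2/(\theta B)$, $D=w^2/W$ and $t=\alpha\tau w$. It follows that

$$pY=2K+\alpha D+t. \tag{12}$$

Since $U(Y)-pY/2=Y/2$, limiting welfare is $Y/2-\alpha D/2+(\rho-\tfrac12)t$. At $(\theta^*,\tau^*)$ this is (6).

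It remains to check that $(\theta^*,\tau^*)$ is well defined. From (5),

$$(B+2)L(1,0)=\frac{2W_0}{W+W_0}.$$

In case (ii), $L(\theta,0)$ increases from $0$ to a value above $1/(B+2)$, so $\theta^*\in(0,1)$ is unique. In case (iii), the right side of the equation for $\tau^*$ is decreasing, positive at $0$ and nonpositive at $2/(B+2)$. The left side increases from $0$. So there is a unique root in between.

**Part (b).** Define

$$\lambda=\min\Big\{1,\ 2(1-\rho),\ \frac{2W_0}{W+W_0}\Big\},\qquad \nu=\frac{\lambda}{B+2}.$$

The minimum is attained by the third term in case (i), the first in case (ii) and the second in case (iii). In every case,

$$(1-\lambda)\tau^*=L^*-\nu,\qquad(1-\lambda)(1-\theta^*)=0,\qquad\Big(1-\rho-\frac\lambda2\Big)\tau^*=0. \tag{13}$$

Take any equilibrium of any mechanism. From (3), (10) and $E|\hat B-B|\le\sigma_F/\sqrt N$,

$$E[2K+\alpha D+t-pY]+\varepsilon(F)\ge0,\qquad E\Big[\frac{Bp}2-Z\Big]+\frac{\sigma_F}{2\sqrt N}\ge0.$$

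Add $\lambda/2$ times the first expression and $\nu$ times the second to $E[SW_\rho]$. The coefficient of $t$ becomes $\lambda/2-(1-\rho)\le0$, so that term can be dropped. This leaves

$$E[SW_\rho]\le E\Big[G(Y)-(1-\lambda)K-\Big(1-\frac\lambda2\Big)\alpha D-\nu Z\Big]+\frac{\lambda\varepsilon(F)}2+\frac{\nu\sigma_F}{2\sqrt N}, \tag{14}$$

where

$$G(Y)=U(Y)-\frac\lambda2YP(Y)+\frac{\nu B}2P(Y).$$

The function $G$ is continuous. It has derivative $(1-\lambda)(1-Y)+\nu$ on $[0,1)$ and is constant on $[1,\infty)$, so it is concave. By Jensen's inequality and (10), the expectation in (14) is at most $H(EZ,Ew)$, where

$$H(Z,w)=G(Z+\alpha w)-(1-\lambda)\frac{Z^2+\alpha(1-\alpha)w^2}{B}-\Big(1-\frac\lambda2\Big)\frac{\alpha w^2}W-\nu Z.$$

The function $H$ is concave. Let $(Z^*,w^*)$ be the limit (11) for the commons $(\theta^*,\tau^*)$. At that point, (11) and (13) give

$$\partial_ZH=(1-\lambda)\Big(p-\frac{2Z^*}B\Big)=0,$$

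$$\frac{\partial_wH}{\alpha}=(1-\lambda)\Big(p-\frac{2(1-\alpha)w^*}B\Big)+\nu-(2-\lambda)L^*=(1-\lambda)\tau^*+\nu-L^*=0.$$

So $(Z^*,w^*)$ maximizes $H$. Using (11)–(13) at this point,

$$H(Z^*,w^*)=U(Y)-K-\alpha D-\frac\lambda2t=U(Y)-K-\alpha D-(1-\rho)t=V^*.$$

Substituting $\lambda\le1$, $\nu\le1/2$ and $\kappa=1/(4(1-\alpha))$ into (14) proves (b).

**Part (c).** Apply (b) to Zipf's law with mean $B$. Letting $N\to\infty$ and then $\Gamma\to\infty$ shows that no value above $V^*$ can be guaranteed.

By (11) and (12), the limiting welfare of plain open access equals $H$ at its own limit point, where $w=WL(1,0)$. Outside case (i) this differs from $w^*$. The function $H$ is the sum of a concave function and a strictly concave function of $w$, so all of its maximizers have $w=w^*$. Plain open access then yields strictly less than $V^*$. ∎

### 8.4 Proof of Theorem 5.1

Each $D_i$ is convex with $D_i(0)=0$. Let $\zeta(r)=\sum_j\min(w_j,r)$. For $r\le w_i$ we have $M_i(r)=g(\zeta(r)/W)$, and the right derivative $\zeta'(r)$ counts the SPs with $w_j>r$. Therefore

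$$\sum_iD_i\big(\min(w_i,r)\big)=c(\zeta(r),W)\qquad\text{for all }r\ge0. \tag{15}$$

**Existence.** Replace the price by $1-sY$ and restrict actions to $y_i\le\bar uB_i$. The action sets are compact and convex, and each revenue is continuous and concave in the SP's own action. So a pure equilibrium exists [16]. Its revenues are nonnegative, so its price is positive. In the original game, a deviation that exceeds the bound or drives the price to zero earns at most zero. Hence this is also an equilibrium of the original game.

**Removing market power.** Take any pure equilibrium. Its price is positive, since otherwise some SP would have negative revenue. Put $q_i=p-sy_i$. The first-order conditions are

$$q_i\le(1-\alpha)g(y_i/B_i)+\alpha g(x_i/B_i),\qquad q_i\le(1-\alpha)g(y_i/B_i)+\alpha M_i(w_i), \tag{16}$$

with equality in the first if $x_i>0$ and in the second if $w_i>0$. In particular, every $q_i$ is positive. By concavity, $(x_i,w_i)$ maximizes

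$$q_i(x+a)-(1-\alpha)c(x+a,B_i)-\alpha c(x,B_i)-\alpha D_i(a)$$

over $x,a\ge0$. The maximum is $\tilde R_i=R_i-sy_i^2$.

Let $q=\min_iq_i=1-s(Y+\max_iy_i)$, and define

$$J(a,b)=\max_{x\ge0}\{q(x+a)-(1-\alpha)c(x+a,b)-\alpha c(x,b)\},$$

$$\Pi=\max_{a\ge0}\{J(a,\hat B)-\alpha c(a,W)\}.$$

The function $J$ is concave and homogeneous of degree one. By subadditivity of $c$, the first best is at most

$$\max_{Y'\ge0}\{U(Y')-qY'\}+\Pi=\frac s2\big(Y+\max_iy_i\big)^2+\Pi\le sY^2+s\sum_iy_i^2+\Pi.$$

Equilibrium welfare is $sY^2/2+s\sum_iy_i^2+\sum_i\tilde R_i$. It therefore suffices to prove that $2\sum_i\tilde R_i\ge\Pi$.

**The band carries enough traffic.** The pair $(x^*,a^*)$ attaining $\Pi$ is positive and is characterized by

$$g(x^*/\hat B)=g(a^*/W)=:m^*,\qquad q=(1-\alpha)g\big((x^*+a^*)/\hat B\big)+\alpha m^*.$$

We claim that $w\ge a^*$. Otherwise some SP has $w_i/B_i<a^*/\hat B$, and $M_i(w_i)\le g(w/W)<m^*$. If $x_i>0$, then (16) gives $g(x_i/B_i)\le M_i(w_i)$. So $x_i/B_i<x^*/\hat B$ whether or not $x_i$ is positive. The second inequality in (16) now gives $q_i<q$, a contradiction.

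Choose $r$ with $\zeta(r)=a^*$, and set $a_i=\min(w_i,r)$. By (15),

$$\sum_ia_i=a^*,\qquad\sum_iD_i(a_i)=c(a^*,W).$$

**An inequality for each SP.** Put $d=a^*/\hat B$, $J_0=J(0,1)$ and $J_1=J(d,1)$. Then $J_0\ge0$, and $J_1\le J_0+qd$ because $c$ increases with traffic. We show that

$$2\tilde R_i\ \ge\ 2J_0B_i+(J_1-2J_0)\frac{a_i}d-\alpha D_i(a_i). \tag{17}$$

Summing (17) gives $2\sum_i\tilde R_i\ge\hat BJ_1-\alpha c(a^*,W)=\Pi$, as required.

Suppose first that $a_i\le2dB_i$. Using $q_i\ge q$, concavity of $J$ and convexity of $D_i$,

$$\tilde R_i\ge J(a_i/2,B_i)-\alpha D_i(a_i/2)\ge J_0B_i+(J_1-J_0)\frac{a_i}{2d}-\frac\alpha2D_i(a_i).$$

Since $J_0\ge0$, this implies (17).

Now suppose that $a_i>2dB_i$. The bound on $J_1$ shows that the right side of (17) is at most $qa_i-\alpha D_i(a_i)$. Multiply the two conditions in (16) by $x_i$ and $w_i$, and add. Using $g\ge2\ell$,

$$q_iy_i=(1-\alpha)y_ig(y_i/B_i)+\alpha x_ig(x_i/B_i)+\alpha w_iM_i(w_i)\ge2K_i+\alpha D_i(w_i).$$

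Hence

$$2\tilde R_i\ge q_iy_i-\alpha D_i(w_i)\ge q_iw_i-\alpha D_i(w_i)\ge qa_i-\alpha D_i(a_i).$$

The last step uses $q_i\ge q$ and the bound $\alpha M_i\le q_i$ on $[0,w_i]$, which follows from (16) because $w_i>0$. This proves (17). ∎

### 8.5 Proof of Theorem 5.2

**Part (a).** We use the serial procedure of [10]. Take $q=1$ in the definition of $J$. Each SP reports a size $b_i$, and the manager raises all quotas together from zero. It freezes SP $i$'s quota at the first level $r$ at which

$$\partial_aJ(r,b_i)\le\alpha g(\zeta/W),$$

where $\zeta$ is the current sum of the quotas. In the second phase SP $i$ incurs the cost (7), with the other SPs counted at their quotas. This mechanism is free and satisfies (M1)–(M3).

Fix the other reports. Until SP $i$ is frozen, the process does not depend on its report. It therefore faces a fixed convex cost function, namely the one generated by never freezing it. A truthful report stops the quota at the maximizer of $J(a,B_i)$ less $\alpha$ times that cost. So it is a dominant strategy to report truthfully, use the quota and choose $x_i$ optimally.

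The resulting traffic satisfies (16), so it is a pure equilibrium under fair queueing. Theorem 5.1 applies.

**Part (b).** With $P\equiv1$ and no fees, $SW=\sum_iR_i=Y-K-\alpha D$. For linear latency, (3) gives $E[SW]\le E[K]+\varepsilon(F)$. Adding these two relations and using (10),

$$2E[SW]\le EZ+\alpha E[w-D]+\varepsilon(F)\le\frac B2+\frac{\alpha W}4+\varepsilon(F).$$

The first best equals $T(\hat B)/4$, where

$$T(b)=\frac{b(b+W)}{b+(1-\alpha)W}$$

is the equivalent bandwidth of [1]. Take $W=1$, $B<1$ and $\alpha=1-B^2$, so that $T(B)=1$. As $N\to\infty$ the expected first best tends to $1/4$. The ratio of expected welfare to it is therefore at most $\tfrac12+B+2\varepsilon(F)+o(1)$. Choose $B$ small, then Zipf's law with $\Gamma$ large, and then $N$ large. ∎

### 8.6 Proof of Theorem 6.1

Take $p=1$ and $\tau=0$. For $L\in[0,1]$, the maximizer of $\pi(\cdot\,;1,L)$ is determined by

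$$g(x)=L,\qquad(1-\alpha)g(x+a)+\alpha L=1. \tag{18}$$

For $L\ge1$ the maximizer has $a=0$. Write $a(L)$ for the maximizing $a$ and $\pi^*(L)$ for the maximum. The function

$$\omega(L)=\frac{a(L)}{\ell^{-1}(L)}$$

is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. By Lemma 8.1, a pool with $\omega(L)$ units of shared bandwidth per unit of proprietary bandwidth has limiting welfare $\pi^*(L)$ per unit. That is, $S(\omega(L))=\pi^*(L)$.

**Lower bound.** The number $\hat S(W/B)$ is the supremum of $\theta_1S(\omega_1)+\theta_2S(\omega_2)$ over two-point distributions with mean $W/B$. By Lemma 8.1, pools with probabilities $\theta_k$ and widths $W_k=\theta_kB\omega_k$ guarantee $B$ times this quantity.

**Upper bound.** Take an equilibrium of a free sub-band mechanism. The price is constant and increasing $x_i$ is not profitable, so (8) holds with equality. Since $y_i\ge x_i$, this gives $m_i\le1$. Also $m_i>0$: otherwise $x_i=0<w_i$, so $\bar L_i>0$, contradicting (9).

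Thus $(x_i,w_i)/B_i$ solves (18) with $L=m_i$, and

$$R_i=B_i\,S(\omega(m_i))+\alpha w_i(m_i-L_i). \tag{19}$$

A unit of traffic in a sub-band with latency $L$ occupies bandwidth $1/\ell^{-1}(L)$. This function of $L$ is convex and decreasing, because $\ell^{-1}$ is concave and increasing. Apply (9), then conditional Jensen, and then Jensen over the sub-bands that each SP uses. With sums over SPs that have $w_i>0$,

$$E\sum_iB_i\,\omega(m_i)=E\sum_i\frac{w_i}{\ell^{-1}(m_i)}\le E\sum_i\frac{w_i}{\ell^{-1}(\bar L_i)}\le E\sum_i\frac{w_i}{\ell^{-1}(L_i)}\le W.$$

The function $\hat S$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing. Since $E\sum_iB_i=B$, Jensen's inequality gives

$$E\sum_iB_i\,S(\omega(m_i))\le B\,\hat S(W/B).$$

Summing (19) over $i$ and applying (4) completes the proof. ∎
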